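# Sharp Worst-Case Contraction Rates for the Multivariate Dirichlet–Laplace Prior in Sparse Additive Regression with Growing Spline Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wei, Reich, Hoppin and Ghosal (2020) place a multivariate Dirichlet–Laplace prior on the spline coefficients of a sparse additive model and state a nearly minimax posterior contraction rate. We determine the worst-case rate when the spline blocks grow. Consider $p\ge n$ covariates, $s$ active components of smoothness $\kappa$, centered blocks of dimension $m$, and a Dirichlet parameter $\alpha\le p^{-(1+\nu)}$. Put $L=\log(1/\alpha)$ and $D=s(m\log n+L+nm^{-2\kappa})$. Assume the usual bound on the spline bias and $D(1+m/L)=o(n)$. On every design, the posterior mean has squared prediction error $O_P(D/n)$, and the posterior contracts at squared rate $(1+\sqrt{m/L})D/n$. When $m/L$ exceeds $\log^8p$ and a power of $n$, this rate cannot be improved, even by a logarithmic factor. The example, with centered blocks, satisfies the conditions of Wei et al. and contradicts both their contraction theorem and their selection theorem. If $M\log p\le L\le m$ for a large constant $M$, a sparse eigenvalue condition on $MD/\sqrt{mL}$ blocks reduces the extra factor to a logarithm. The results also cover the grouped horseshoe with global scale at most $p^{-3}$.

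*Keywords:* Additive model; Group shrinkage; Lower bound; Posterior contraction; Sparse eigenvalues.

## 1 Introduction

In a sparse additive model, each covariate enters through a block of $m$ basis coefficients, and $m$ must grow like a power of the sample size to control the bias. Under standard design conditions, the minimax squared rate is $s\log(p/s)/n+sn^{-2\kappa/(2\kappa+1)}$ (Raskutti et al. 2012; Yang and Tokdar 2015). Wei et al. (2020) extend the Dirichlet–Laplace (DL) prior of Bhattacharya et al. (2015) by giving each block one local variance. Following the linear-model theory of Song and Liang (2023), they take $\alpha\asymp p^{-(1+\nu)}$. They state contraction at any squared rate of larger order than $sm\log p/n+m^{-2\kappa}$, together with selection consistency.

Related upper bounds treat the block size in different ways. Gao et al. (2020) and Ning et al. (2020) use inclusion penalties that grow with the block dimension. Komodromos et al. (2023) keep that dimension logarithmic in the number of groups. Bai et al. (2022) and Lin et al. (2023) study additive models under spike-and-slab priors, and Paul et al. (2023) study group selection under global–local priors. Among negative results, Barron et al. (1999) construct a prior for which mass near the truth does not ensure consistency. Castillo et al. (2015) show that the Laplace posterior is too dispersed although its mode performs well. To our knowledge, matching bounds that isolate the cost of a growing block dimension have not been obtained for a group global–local prior.

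This cost has a simple source. Measure a local variance $t$ in units of the sampling variance. Giving a null block a small value $t$ costs about $L$ in log prior and $mt^2$ in log marginal likelihood, but adds about $mt$ to the squared error of a posterior draw. At $t=\sqrt{L/m}$, the error exceeds the cost by the factor $\sqrt{m/L}$. If many null covariates are weakly correlated with the signal, the posterior can prefer to represent the signal through them, and it then pays this factor.

We make three contributions, under the growth conditions of Section 4. First, we prove an upper bound that needs no eigenvalue condition. Second, for large blocks, we construct covariates with uniform marginals for which the bound is attained. For bounded $s$, polynomially small $\alpha$ and $n^c\le m=o(\sqrt n)$, the best worst-case exponent is $(4\kappa-1)/(4\kappa+2)$, rather than $2\kappa/(2\kappa+1)$. Third, we give a stronger eigenvalue condition that restores the nearly minimax rate, and show that its order is sharp when the bias term is of leading order.

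## 2 Model Description and Prior Specification

### 2.1 Additive model with centered blocks

Let $b(x)\in\mathbb R^{m+1}$ contain the B-splines of fixed order $d\ge2$ on equally spaced knots in $[0,1]$. Given $X\in[0,1]^{n\times p}$, the fitted model is

$$Y=\mu+\sigma\varepsilon,\qquad \mu=B(X)\beta,\qquad \mu_i=\sum_{j=1}^p b(X_{ij})^T\beta_j,\qquad \varepsilon\sim N(0,I_n).$$

We impose the identifiability constraint $\int b^T\beta_j=0$ from Section 2.3 of Wei et al. (2020). Some such constraint is needed for their eigenvalue assumption to be satisfiable, because every unconstrained block spans the constant vector.

Let the $m$ columns of $U$ be an orthonormal basis of the constrained coefficient space, and put $z(x)=\sqrt m\,U^Tb(x)$. Then $\int z=0$ and $\|z(x)\|^2\le m$. By the stability of B-splines (de Boor 2001), the eigenvalues of $\int zz^T$ are bounded away from zero and infinity.

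### 2.2 Priors

Given $\sigma$ and independent local variances $\lambda_j$, the vectors $U^T\beta_j$ are independent $N(0,\sigma^2\lambda_jI_m)$. The variance $\sigma^2$ is either known or has a fixed inverse gamma prior. We consider two laws for $\lambda_j$.

- **Multivariate DL.** Given $\psi_j$, $\lambda_j$ is exponential with mean $\psi_j$, and $\psi_j\sim\mathrm{Gamma}(\alpha,2)$. Here $\alpha\le p^{-(1+\nu)}$ for a fixed $\nu>0$, and $L=\log(1/\alpha)$.
- **Grouped horseshoe** (Xu et al. 2016), with a deterministic global scale. Here $\sqrt{\lambda_j}$ is half-Cauchy with scale $\tau_0\le p^{-3}$, and $L=\log(1/\tau_0)$.

In both cases $L\ge\log p$.

## 3 Conditional Posterior Distributions

Let $Z_j$ have rows $n^{-1/2}z(X_{ij})^T$, and set $\theta_j=\sqrt{n/m}\,U^T\beta_j$ and $t_j=n\lambda_j/m$. Then $\mu=Z\theta=\sum_jZ_j\theta_j$, $\theta_j\sim N(0,\sigma^2t_jI_m)$ and $\|Z_j\|_F^2\le m$. Define

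$$K=\sum_jt_jZ_jZ_j^T,\qquad \Omega=(I+K)^{-1},\qquad S=I-\Omega.$$

We write $K_J$ for the part of the sum over $j\in J$. Gaussian conjugacy gives

$$Y\mid t,\sigma\sim N\{0,\sigma^2(I+K)\},\qquad \mu\mid t,\sigma,Y\sim N(SY,\sigma^2S).\tag{1}$$

We also use the ridge identity

$$f^T\Omega f=\min_\theta\Big\{\|f-Z\theta\|^2+\sum_j\|\theta_j\|^2/t_j\Big\},\tag{2}$$

in which $\theta_j=0$ whenever $t_j=0$.

## 4 Asymptotic Properties

**Notation.** The data are $Y=f+\varepsilon$, so the true error variance is one. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Constants $c,C$ may change between occurrences. Limits of posterior probabilities are in probability. For a fixed integer $\kappa\ge1$, put

$$D=s(m\log n+L+nm^{-2\kappa}),\qquad r=\sqrt{m/L}.$$

**Assumptions.**

- $B_1$: $p\ge n$, $s\ge1$ and $D(1+m/L)=o(n)$.
- $B_2$: $f_i=\sum_{j\in\xi^*}f_j^*(X_{ij})$ with $|\xi^*|=s$, $\int f_j^*=0$ and $\|f_j^*\|_{C^\kappa}\le1$. Some constrained $\beta^*$ supported on $\xi^*$ has $\|\beta^*\|^2\le Csm$ and $\|f-B(X)\beta^*\|^2\le Cnsm^{-2\kappa}$.
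- $B_3(q)$: $c\|\theta\|^2\le\|Z\theta\|^2\le C\|\theta\|^2$ whenever $\theta$ has at most $q$ nonzero blocks.

For bounded $s$ and $\kappa\le d$, spline approximation supplies the vector $\beta^*$ in $B_2$ on every design.

**Theorem 4.1** *Under $B_1$ and $B_2$, for every sequence of designs,*

$$\Pi\{\|\mu-f\|^2>C(1+r)D\mid X,Y\}\to0.$$

*Moreover, $\|E(\mu\mid X,Y)-f\|^2\le CD$ with probability tending to one.*

The next theorem shows that the factor $r$ is necessary.

**Theorem 4.2** *Assume $B_1$ and $m\ge L\log^8p$. In each of the following cases, there are component functions and a law on $[0,1]^p$ with uniform marginals, both depending on $n$, with the properties below.*

*(a) The components are linear, $D_0\asymp sm\log r$ and $q\asymp s\sqrt r\log r$.*

*(b) We assume $nm^{-2\kappa}\ge m$, and have $D_0\asymp nsm^{-2\kappa}$ and $q\asymp D_0/\sqrt{mL}$.*

*If the rows of $X$ are drawn independently from this law, then $B_2$ and $B_3(q)$ hold with probability tending to one, and*

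$$\Pi\{\|\mu-f\|^2\ge c\,rD_0\mid X,Y\}\to1,\tag{3}$$

$$\Pi\Big[\#\Big\{j\notin\xi^*:\|\beta_j/\sigma\|^2\ge \frac{c\,m^{3/2}L^{1/2}}{n}\Big\}\ge \frac{cD_0}{\sqrt{mL}}\ \Big|\ X,Y\Big]\to1.\tag{4}$$

These statements hold jointly in $(X,Y)$, so they also hold along suitable deterministic sequences of designs.

**Corollary 4.1** *Assume $B_1$ and $m/L\ge\max(n^{c_0},\log^8p)$ for some $c_0>0$. Over designs and functions satisfying $B_2$, the worst-case posterior contraction rate for $\|\mu-f\|^2/n$ has exact order*

$$s\sqrt{\frac mL}\Big(\frac{m\log n}{n}+m^{-2\kappa}\Big).$$

For bounded $s$ and $L\asymp\log n$, the corollary covers all $m$ with $n^{c}\le m=o(\sqrt n)$. The best choice in this range is $m\asymp(n/\log n)^{1/(2\kappa+1)}$, which gives

$$(\log n)^{-1/2}(\log n/n)^{(4\kappa-1)/(4\kappa+2)}.$$

For $\kappa=1$ this is $n^{-1/2}$, whereas the minimax rate is $n^{-2/3}$. By Theorem 4.1, the polynomial loss comes from the spread of the posterior and does not affect its mean.

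**Corollary 4.2** *Take the DL prior with $s=1$, $p=n^2$, $\alpha=p^{-(1+\nu)}$ for any $\nu>0$, $m\asymp n^{1/(2\kappa+1)}$ and $\epsilon_n^2=m\log^2n/n$. There are designs and linear regression functions satisfying assumptions $A_1$–$A_3$ of Wei et al. (2020) for the centered blocks, including their minimum-signal condition, such that*

$$\Pi\{\|\mu-f\|^2\le Cn\epsilon_n^2\mid X,Y\}\to0$$

*for every $C$. For every threshold $a_n=o\{\log p/(np)\}$, the posterior probability that $\{j:\|\beta_j/\sigma\|>a_n\}=\xi^*$ also tends to zero.*

Thus the conclusions of both theorems of that paper fail for the constrained model. One repair is to take $\alpha=e^{-m}$ when $m\ge2\log p$. Then $r=1$, and Theorem 4.1 gives the squared rate $D/n$ on every design. Another repair is to strengthen the design condition.

**Theorem 4.3** *Assume $B_1$ and $B_2$. There is a constant $M$, depending only on the constants in the assumptions, such that if $M\log p\le L\le m$ and $B_3(q)$ holds with $q\ge MD/\sqrt{mL}$, then*

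$$\Pi\{\|\mu-f\|^2>CD\log(2m/L)\mid X,Y\}\to0.$$

Suppose $m\ge L\log^8p$. Independent uniform covariates then satisfy this eigenvalue condition with probability tending to one, by Lemma 3 with $\rho=0$. If also $nm^{-2\kappa}\gtrsim m\log n$, as at the best choice of $m$ above, the required order is sharp up to a constant. Indeed, the design in Theorem 4.2(b) satisfies $B_3(cD/\sqrt{mL})$ and still incurs the full factor $r$.

## 5 Summary

With large spline blocks, the multivariate DL posterior loses a factor of exact order $\sqrt{m/\log(1/\alpha)}$ in worst-case squared prediction error. The loss can occur when the truth is linear and its minimum-signal condition holds.

Our results concern main effects and in-sample error in the regime $B_1$. The least favorable functions and covariate laws depend on $n$. We do not know whether the logarithm in Theorem 4.3 can be removed.

## Supplementary Material: Proofs

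### S1 Preliminaries

Put $t_0=(nmp)^{-1}$. We use only two properties of the local prior. For some $c_1\in(0,1)$ and all large $n$,

$$E[(t_j/t_0)^{c_1}1\{t_j>t_0\}]\le p^{-1}e^{-c_1L},\tag{P1}$$

$$\Pi(x\le t_j\le e^{1/n}x)\ge e^{-CL}\qquad(1/n\le x\le n/m).\tag{P2}$$

To verify them, note that $t_j/t_0\le p^3\lambda_j$ and $y=mx/n\in[n^{-2},1]$.

For the DL prior, $E\lambda_j^{c_1}\le C\Gamma(\alpha+c_1)/\Gamma(\alpha)\le C\alpha$. Hence (P1) holds if $(1+3c_1)/(1+\nu)+c_1<1$. Restricting to $\psi_j\in[y,2y]$ shows that the probability in (P2) is at least $c\alpha/n$.

For the horseshoe with $c_1=1/7$, the expectation in (P1) is at most $C\tau_0p^{3/2}\le Cp^{-1}\tau_0^{1/6}$. The probability in (P2) is at least $c\tau_0/n$.

Define

$$k(t)=\#\{j:t_j>t_0\},\qquad \ell(t)=\sum_{j:t_j>t_0}\{L+\log(t_j/t_0)\},\qquad Q(t)=\sum_j\min(t_j,1),$$

$$g(x)=\log(1+x)-\frac{x}{1+x},\qquad h(x)=\min(|\log x|,\log^2x).$$

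Comparing eigenvalues gives $\|S\|_F^2\le2\operatorname{tr}g(K)$ and $\|S\|_F^2\le\operatorname{tr}h(I+K)$.

Let $\mathcal N_\Sigma$ denote the $N(0,\Sigma)$ density. Comparing determinants and exponents gives

$$\Sigma\preceq\Sigma'\preceq e^{a/n}\Sigma\quad\Longrightarrow\quad\mathcal N_\Sigma\le e^{a/2}\mathcal N_{\Sigma'}.\tag{5}$$

For symmetric $H$, we use the Gaussian chaos bound (Boucheron et al. 2013, Example 2.12)

$$P(\varepsilon^TH\varepsilon>\operatorname{tr}H+2\|H\|_F\sqrt x+2\|H\|x)\le e^{-x}.\tag{6}$$

*Rounding.* Set $\bar t_j=0$ if $t_j\le t_0$. Otherwise round $t_j$ up to the grid $\{t_0e^{i/n}:i\ge1\}$. Since $pt_0m=1/n$,

$$e^{-1/n}(I+\bar K)\preceq I+K\preceq e^{1/n}(I+\bar K).\tag{7}$$

Thus $\|S-\bar S\|\le2/n$. We also have $\ell(t)\le\ell(\bar t)\le2\ell(t)$ and $\sum_{\bar t}e^{-3\ell(\bar t)}\le(1+ne^{-3L})^p\le2$. Consequently,

$$\#\{\bar t:\ell(\bar t)\le x\}\le2e^{3x}.\tag{8}$$

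### S2 An oracle inequality for the local variances

The following proof sums powers of prior masses, a device of Walker (2004) and Zhang (2006). We apply it after integrating out the coefficients.

**Lemma 1** *Let $p\ge n$, $D_0\ge L$ and $D_0(1+m/L)=o(n)$. Suppose some $t^\circ$ with entries in $\{0\}\cup[1/n,n/m]$ satisfies*

$$Lk(t^\circ)+\operatorname{tr}g(K^\circ)+f^T\Omega^\circ f\lesssim D_0.\tag{9}$$

*For a large constant $C$, let $\mathcal G$ be the set of $(t,\sigma)$ with*

$$\ell(t)+\operatorname{tr}h(I+K)+f^T\Omega f+n\log^2\sigma^2\le CD_0.$$

*With probability tending to one, uniformly in $X$ and $f$, we have $\Pi(\mathcal G^c\mid X,Y)\le e^{-4D_0}$ and $\sup_{\mathcal G}\|SY-f\|^2\lesssim D_0$.*

*Proof.* Write $\mathcal N^*$ for the true density and $\Sigma=\sigma^2(I+K)$.

*Denominator.* The variable $\log(\mathcal N^*/\mathcal N_{I+K^\circ})(Y)$ has mean $\{\operatorname{tr}g(K^\circ)+f^T\Omega^\circ f\}/2$ and variance $\|\Omega^\circ f\|^2+\|S^\circ\|_F^2/2$. Both are $O(D_0)$.

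Consider the parameters with $\sigma^2\in[1,e^{1/n}]$, with $t_j\in[t_j^\circ,e^{1/n}t_j^\circ]$ when $t_j^\circ>0$, and with $t_j\le t_0$ otherwise. They have prior mass at least $e^{-CD_0}$, by (P1) and (P2). By (5) and Chebyshev's inequality,

$$\int(\mathcal N_\Sigma/\mathcal N^*)(Y)\,d\Pi\ge e^{-CD_0}\tag{10}$$

with probability tending to one.

*Numerator.* When $\sigma^2\in(e^{(i-1)/n},e^{i/n}]$, put $\bar\sigma^2=e^{(i+1)/n}$ and $\bar\Sigma=\bar\sigma^2(I+\bar K)$. Then $\Sigma\preceq\bar\Sigma\preceq e^{3/n}\Sigma$, so $\mathcal N_\Sigma\le e^{3/2}\mathcal N_{\bar\Sigma}$. The values of $(\bar t,\bar\sigma)$ partition the parameter space into cells.

For $\gamma\in(0,1)$, with $x_i$ the eigenvalues of $\bar\Sigma$, Gaussian integration gives

$$-2\log E(\mathcal N_{\bar\Sigma}/\mathcal N^*)^\gamma=\sum_i\log\frac{\gamma+(1-\gamma)x_i}{x_i^{1-\gamma}}+\gamma(1-\gamma)f^T\{\gamma I+(1-\gamma)\bar\Sigma\}^{-1}f.$$

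The right side is at least $2c_2\mathcal R$ for a small $c_2=c_2(\gamma)$, where $\mathcal R=\operatorname{tr}h(\bar\Sigma)+f^T(I+\bar\Sigma)^{-1}f$. Choose $\gamma$ close to one, and then $c_2$ small, so that $2(1-\gamma)+c_2\le\gamma c_1$.

Let $\pi_i=\Pi(\bar t_j=t_0e^{i/n})$. Hölder's inequality, (P1) and $np\le e^{2L}$ give

$$\sum_{i\ge1}\pi_i^\gamma e^{c_2(L+i/n)}\le e^{c_2L}\Big(\sum_{i\ge1}\pi_ie^{c_1i/n}\Big)^\gamma(Cn)^{1-\gamma}\le C/p.$$

The prior of $\log\sigma^2$ has exponential tails, so the $\gamma$th powers of its cell masses sum to at most $Cn$. Hence

$$\sum_{\rm cells}\Pi({\rm cell})^\gamma e^{c_2\ell(\bar t)}\le Cn(1+C/p)^p\le Cn.$$

Let $\mathcal I$ be the integral of $\mathcal N_\Sigma/\mathcal N^*$ over the cells with $\ell(\bar t)+\mathcal R>C'D_0$. Subadditivity of $x^\gamma$ gives $E\mathcal I^\gamma\le Cne^{-c_2C'D_0}$. For large $C'$, Markov's inequality and (10) show that these cells have posterior mass at most $e^{-4D_0}$, with probability tending to one.

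*The remaining cells lie in $\mathcal G$.* On them, $\operatorname{rank}\bar K\le C'mD_0/L\le n/2$. Thus $\bar\sigma^2$ is an eigenvalue of $\bar\Sigma$ with multiplicity at least $n/2$. It follows that $h(\bar\sigma^2)\lesssim D_0/n=o(1)$, and so $n\log^2\sigma^2\lesssim D_0$. The other bounds follow from (7), $h(xy)\le4h(x)+4h(y)$ and $I+\bar\Sigma\preceq3(I+K)$.

Finally, apply (6) to $\bar S^2$ and take a union bound using (8). This gives $\sup_{\mathcal G}\|S\varepsilon\|^2\lesssim D_0$ with probability tending to one. Since $SY-f=S\varepsilon-\Omega f$ and $\|\Omega f\|^2\le f^T\Omega f$, the last claim follows. ∎

**Proof of Theorem 4.1.** Take $t_j^\circ=n/m$ on $\xi^*$ and zero elsewhere. Then $\operatorname{tr}g(K^\circ)\le sm\log(1+ns)$. By (2),

$$f^T\Omega^\circ f\le\|f-B(X)\beta^*\|^2+\|\beta^*\|^2.$$

So Lemma 1 applies with $D_0=D$. On $\mathcal G$,

$$\operatorname{tr}S\le\sqrt{mk(t)}\,\|\bar S\|_F+2\lesssim rD+1.\tag{11}$$

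By (1), still on $\mathcal G$,

$$E(\|\mu-f\|^2\mid t,\sigma,Y)=\|SY-f\|^2+\sigma^2\operatorname{tr}S\lesssim D+\operatorname{tr}S.$$

Moreover, (6) shows that $\|\mu-f\|^2\lesssim D+\operatorname{tr}S$ with conditional probability at least $1-e^{-D}$. This proves the first assertion.

For the mean, Jensen's inequality bounds the squared error by $E(\|SY-f\|^2\mid X,Y)$. Off $\mathcal G$, the integrand is at most $2\|f\|^2+2\|\varepsilon\|^2=O_P(n^3)$. That set has posterior mass at most $e^{-4D}\le n^{-4}$. ∎

### S3 Two lemmas on the design

**Lemma 2** *Under $B_3(q)$ with $q\ge1$:*

*(i) $\|K_J\|\lesssim\max_{j\in J}t_j+q^{-1}\sum_{j\in J}t_j$;*

*(ii) $m\min(q,\#\{j:t_j\ge x\})\log(1+x)\lesssim\operatorname{tr}h(I+K)$ for $x\ge1$;*

*(iii) $\operatorname{tr}S\gtrsim m\min\{q,Q(t)\}$.*

*Proof.* For (i), sort the $t_j$ in decreasing order and split them into groups of $\lfloor q\rfloor$. Each group contributes at most $C$ times its maximum. After the first group, that maximum is at most the mean of the preceding group.

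For (ii), any $k\le q$ blocks with $t_j\ge x$ give $K$ at least $km$ eigenvalues of size at least $cx$.

For (iii), choose $0\le t_j'\le\min(t_j,1)$ with sum $\min\{q,Q(t)\}$. The resulting $K'\preceq K$ has bounded norm by (i). Therefore $\operatorname{tr}S\ge\operatorname{tr}K'/(1+\|K'\|)\gtrsim m\sum_jt_j'$. ∎

We now construct the covariates. Let $\varphi(x)=\sqrt3(2x-1)$. This is a centered spline, so $\varphi=w^Tz$ with $\|w\|\asymp1$. The vector $v=\int z\varphi$ also has norm of order one.

Define a bounded function $\chi$ with $\int\chi=0$ and $\int\chi^2=1$ as follows.

- In case (a), let $\chi=\varphi$.
- In case (b), fix a smooth function of unit $L^2$ norm, compactly supported in $(0,1)$ and orthogonal to polynomials of degree less than $d$. Let $\chi$ repeat it on every knot interval, rescaling the argument. Then $\chi$ is orthogonal to the spline space, and $\|\chi\|_{C^\kappa}\lesssim m^\kappa$.

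To draw a row $(x_1,\dots,x_p)$, take $x_1,\dots,x_s$ independent and uniform, and put $G=s^{-1/2}\sum_{j\le s}\chi(x_j)$. Given these coordinates, draw the others independently from the density

$$1+\rho\,G\,\varphi(x),\qquad 0\le x\le1.\tag{12}$$

If $\rho^2s\to0$, this density eventually lies in $[1/2,3/2]$. All marginals are uniform, since $EG=0$. Let $u=n^{-1/2}(G_1,\dots,G_n)^T$.

The posterior of $\beta$ does not depend on the choice of $U$. By a random rotation and a union bound, we may choose $U$ so that all entries of $U$ and $v$ are $O(\sqrt{\log m/m})$. Since $b(x)$ is a probability vector, $\|z(x)\|_\infty\lesssim\sqrt{\log m}$.

**Lemma 3** *Suppose $s=o(q)$, $q\le T$, $0\le\rho\le q^{-1/2}$ and $Tm\log^4p=o(n)$. With probability tending to one,*

$$\|Z\theta+yu\|^2\asymp\|\theta\|^2+y^2,$$

*where $y=0$ in case (a) and $y\in\mathbb R$ in case (b). This holds simultaneously for all $\theta$ that have*

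*(i) at most $q$ nonzero blocks; or*

*(ii) at most $T$ nonzero blocks, each orthogonal to $v$; or*

*(iii) at most $qm/\log m$ nonzero coordinates.*

*Proof.* Put $\zeta=\rho\sum_{j>s}v^T\theta_j$ and $F=yG+\sum_{j\le s}\theta_j^Tz(x_j)$. For each type of $\theta$, we have $\zeta^2\lesssim\sum_{j>s}\|\theta_j\|^2$. Conditioning on the first $s$ coordinates gives

$$E\|Z\theta+yu\|^2\asymp E(F+\zeta G)^2+\sum_{j>s}\|\theta_j\|^2\asymp EF^2+\sum_{j>s}\|\theta_j\|^2\asymp y^2+\|\theta\|^2.$$

The last step uses independence and, in case (b), the orthogonality of $\chi$ to the splines.

We pass to the sample using Theorem 1.1 of Brugiapaglia et al. (2021). Let $V_i$ be i.i.d. vectors in $\mathbb R^N$ with coordinates bounded by $b_0$, and let $\mathcal T\subset\{x:\|x\|_1\le\sqrt k\}$. Suppose $\delta$ is below an absolute constant and $n\ge Cb_0^2\delta^{-2}k\log(eN)\log^2(kb_0^2/\delta)$. Their theorem states that

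$$\sup_{x\in\mathcal T}\Big|\frac1n\sum_i(x^TV_i)^2-E(x^TV_1)^2\Big|\le C\delta\Big\{1+\sup_{x\in\mathcal T}E(x^TV_1)^2\Big\}$$

with probability at least $1-2\exp\{-\delta^2n/(kb_0^2)\}$.

Let $V_i$ list all $z(X_{ij})$, together with $\chi(X_{ij})$ for $j\le s$. Let $\mathcal T$ consist of the unit vectors $(\theta,y/\sqrt s,\dots,y/\sqrt s)$ of the three types. We can take $b_0^2\asymp\log m$, $k=2Tm$ and a small fixed $\delta$. The sample size condition follows from $Tm\log^4p=o(n)$. ∎

### S4 Proof of Theorem 4.2

Take $f_j^*=a\chi$ for $j\le s$. Then $f=Ru$ with $R^2=nsa^2$. We choose the parameters so that

$$R^2=AD_0,\qquad T=\frac{D_0}{\sqrt{mL}},\qquad q=\frac TA,\qquad\rho=q^{-1/2}.$$

- In case (a), set $A=\sqrt r$ and $D_0=\eta sm\log A$, for a small constant $\eta$. These determine $a$, and $a\to0$ by $B_1$.
- In case (b), set $a=cm^{-\kappa}$ so that $\|a\chi\|_{C^\kappa}\le1$, and let $A$ be a large constant. These determine $D_0$.

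The constants in Steps 1 and 2 do not depend on $\eta$ or $A$ once $n$ is large.

In both cases $s=o(q)$, $A=o(r)$, $L=o(D_0)$ and $D_0\lesssim D$. Moreover, $Tm\log^4p\le Tmr=D_0m/L=o(n)$. Hence Lemma 3 applies, and we work on its event. It gives $B_3(q)$ and $\|u\|\asymp1$; in case (a), use $u=s^{-1/2}\sum_{j\le s}Z_jw$. Assumption $B_2$ holds with zero bias in case (a), and with $\beta^*=0$ in case (b).

**Step 1: The null covariates can represent the signal at cost $D_0$.** Fix a set $J$ of $k=\lceil D_0/L\rceil$ indices larger than $s$. Put $t_j^\circ=1/r$ on $J$ and zero elsewhere. Then $k/r\ge T$, $km=o(n)$ and $kL\lesssim D_0$.

In (2), use $\theta_j=Rw/(k\rho)$ for $j\in J$. By (12), the conditional mean of $Z\theta$ given the active covariates is exactly $f$. Conditional independence gives

$$E\|Z\theta-f\|^2\le 3R^2q/k\le3D_0/r=o(D_0).$$

The penalty in (2) equals $\|w\|^2R^2qr/k\lesssim D_0$. Thus $f^T\Omega^\circ f\lesssim D_0$ with probability tending to one.

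Next write $Z_j=\rho uv^T+W_j$ for $j\in J$. The rows of the matrices $W_j$ are conditionally independent and centered, with expected squared norm at most $m/n$. Hence $E\|W_j^TW_l\|_F^2\le m^2/n$ for $j\ne l$. On the event of Lemma 3, $\|W_j\|\le C$. For $W=(W_j)_{j\in J}$, it follows that

$$\|W^TW\|_F^2\le Ckm+O_P(k^2m^2/n)\lesssim km$$

with probability tending to one.

The matrix $(Z_j)_{j\in J}$ differs from $W$ by a matrix of rank one. The function $g$ is increasing, and $g(x)\le\min\{\log(1+x),x^2/2\}$. Interlacing of singular values therefore gives

$$\operatorname{tr}g(K^\circ)\le\log(1+km)+\frac{\|W^TW\|_F^2}{2r^2}\lesssim\log n+kL\lesssim D_0.$$

This proves (9). By Lemma 1, we may restrict to $(t,\sigma)\in\mathcal G$.

**Step 2: Every point of $\mathcal G$ has $Q(t)\gtrsim T$.** We have $D_0/m=qA/r=o(q)$. Lemma 2(ii) therefore gives, for $x\ge1$,

$$\#\{j:t_j\ge x\}\le\frac{CD_0}{m\log(1+x)}=o(q).\tag{13}$$

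Let $H=\{j:t_j>\sqrt A\}$. Let $u_\perp$ be the projection of $u$ onto the orthogonal complement of the columns of the $Z_j$, $j\in H$. We claim that $\|u_\perp\|^2\ge c$.

In case (b), this follows from (13) and Lemma 3(i) with $y=1$. In case (a), (13) gives $|H|\le C\eta s\le s/2$ for small $\eta$. Then $u_\perp=Z\theta$ for a vector $\theta$ with at most $2s$ nonzero blocks, at least $s/2$ of which equal $w/\sqrt s$. Lemma 3(i) again proves the claim.

By Cauchy–Schwarz,

$$\|u_\perp\|^4=(u^Tu_\perp)^2\le(u^T\Omega u)\,u_\perp^T(I+K)u_\perp\le(u^T\Omega u)\|u_\perp\|^2(1+\|K_{H^c}\|).$$

On $\mathcal G$, we have $u^T\Omega u\le CD_0/R^2=C/A$. Hence $A\lesssim1+\|K_{H^c}\|$.

The blocks with $1\le t_j\le\sqrt A$ number at most $q$, so they contribute at most $C\sqrt A$ to this norm. Applying Lemma 2(i) to the remaining blocks yields

$$A\le C\{\sqrt A+Q(t)/q\}.$$

For large $A$, we conclude that $Q(t)\ge cAq=cT$.

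**Step 3: Prediction error.** Since $s=o(T)$, the bound $Q(t)\gtrsim T$ survives removal of the first $s$ indices. Restrict each remaining $Z_j$ to $v^\perp$, which can only decrease $K$. These blocks have dimension $m-1$ and satisfy $B_3(T)$, by Lemma 3(ii). Lemma 2(iii) gives

$$\operatorname{tr}S\gtrsim mT=rD_0.$$

By (1) and Anderson's inequality, the conditional law of $\|\mu-f\|^2$ stochastically dominates that of $\|\mu-SY\|^2$. The latter has mean $\sigma^2\operatorname{tr}S$ and variance at most $2\sigma^4\operatorname{tr}S$. Since $\sigma\to1$ uniformly on $\mathcal G$, Chebyshev's inequality proves (3).

**Step 4: False selections.** The indices with $t_j<\delta/r$ contribute at most $\delta k(t)/r+pt_0\le C\delta T+1$ to $Q(t)$. For small fixed $\delta$, at least $cT$ null indices therefore have $t_j\ge\delta/r$.

For such an index, condition also on the other coefficient blocks. Then $\theta_j/\sigma$ is Gaussian with covariance $(Z_j^TZ_j+I/t_j)^{-1}\succeq(c/r)I$. By Anderson's inequality and the chi-square lower tail, $\|\theta_j/\sigma\|^2\ge cm/(2r)$ except with probability $e^{-m/16}$. We have $pe^{-m/16}\to0$ and $\|\beta_j\|^2=(m/n)\|\theta_j\|^2$, so a union bound proves (4). ∎

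**Proof of Corollary 4.1.** Theorem 4.1 gives the upper bound. For the lower bound, note that $\log r\asymp\log n$. Use case (a) if $nm^{-2\kappa}\le m\log n$, and case (b) otherwise. ∎

**Proof of Corollary 4.2.** Here $L\asymp\log n$ and $Dm/L\asymp m^2=o(n)$, so case (a) applies. We check the assumptions of Wei et al. for the centered basis matrix $\sqrt{n/m}\,Z$.

Their $A_1(1)$ and $A_1(2)$ require $mp\ge n$ and smoothness, which are clear. The bias is zero. Their $A_2(1)$ requires $n\epsilon_n^2\gg m\log p$ and $\epsilon_n\gg m^{-\kappa}$, which hold by construction. Their $A_2(2)$ holds because $\|\beta_1^*\|^2/m\asymp\sqrt r\,m\log n/n$ is bounded and of larger order than $\epsilon_n^2$.

Their $A_3$ requires Gram eigenvalues of order $n/m$ for sets of at most $\bar pm$ columns, where $\bar pm\log p\gg n\epsilon_n^2$. Lemma 3(iii) gives this with $\bar p=\lfloor q/\log m\rfloor$.

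Their $A_1(3)$ requires $ZZ^T\succeq cI$. Given the first covariate, the matrices $Z_jZ_j^T$, $j>1$, are independent. They have norm at most $m$ and conditional mean at least $(cm/n)I$. The matrix Chernoff bound (Tropp 2012) gives $ZZ^T\succeq c(pm/n)I$ except with probability $ne^{-cp/n}\to0$.

Finally, $rD_0\asymp m^{3/2}\sqrt{\log n}\gg n\epsilon_n^2$ and $a_n^2=o(m^{3/2}/n)$. Both assertions follow from (3) and (4). ∎

### S5 Proof of Theorem 4.3

We may take $M\ge2$, so that $c_1$ in (P1) is an absolute constant. Work on $\mathcal G$ with $D_0=D$. For large $M$, (11) and Lemma 2(ii)–(iii) imply

$$Q(t)\le q,\qquad\#\{j:t_j>1\}\lesssim D/m.\tag{14}$$

Let $i_*=\lceil\log_2r\rceil$. Divide the indices with $t_0<t_j\le1$ into the classes $\{j:2^{-i-1}<t_j\le2^{-i}\}$, $0\le i<i_*$, and the final class $\{j:t_0<t_j\le2^{-i_*}\}$. For a class $J$ with upper endpoint $\tau$, put

$$T_J=\sum_{j\in J}t_j,\qquad V=|J|L+m\sum_{j\in J}t_j^2,\qquad\omega=\|K_J\|.$$

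The arithmetic–geometric mean inequality gives $V\ge2T_J\sqrt{mL}$. Also $V\ge m\tau T_J/2$; for the final class, this uses $m\tau^2\le L$.

Call $J$ *large* if $mT_J>MD$. For a large class, Lemma 2(i) and (14) give

$$\omega\le C,\qquad\omega D\le C(\tau+T_J/q)D\le CV/M.\tag{15}$$

We show that the likelihood gained from a large class cannot offset its prior cost. Put

$$\Omega'=(I+K-K_J)^{-1},\quad S'=I-\Omega',\quad N=\Omega'-\Omega,\quad E_J=\Omega'^{1/2}K_J\Omega'^{1/2}.$$

The log likelihood ratio between $t$ and the vector obtained by setting $t_J=0$ is

$$\Lambda=\tfrac12\{\sigma^{-2}Y^TNY-\log\det(I+E_J)\}.$$

We have $0\preceq N\preceq\omega\Omega$ and $\operatorname{tr}N\le\operatorname{tr}E_J(I+E_J)^{-1}\le CmT_J$. Furthermore, $N-K_J=-S'K_J\Omega-K_JS$ and $0\preceq I-\Omega'^{1/2}\preceq S'\preceq S$. Therefore

$$\|N-K_J\|\le2\omega,\qquad\|N-K_J\|_F+\|E_J-K_J\|_F+\|Nf\|\lesssim\omega\sqrt D,\qquad f^TNf\lesssim\omega D.\tag{16}$$

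On the event $\|\varepsilon\|^2\le2n$, we have $Y^T\Omega'Y\lesssim n$. By (7), rounding $t$ while keeping $J$ fixed changes $\Lambda$ by $O(1)$. Rounding preserves (15) and (16) up to constants. By (8), there are at most $e^{CD}$ pairs $(\bar t,J)$.

Apply (6) to $N-K_J$ and the Gaussian tail bound to $f^TN\varepsilon$, with a union bound over these pairs. Apply (6) also to each $Z_jZ_j^T$, with $x=2\log p$. With probability tending to one, all the rounded pairs satisfy

$$Y^TNY\le\operatorname{tr}N+CT_J\sqrt{m\log p}+C\omega D.$$

Since $\|E_J\|\le C$, (16) also gives

$$\operatorname{tr}g(E_J)\ge c\|E_J\|_F^2\ge c\|K_J\|_F^2-C\omega D\ge cm\sum_{j\in J}t_j^2-C\omega D.$$

On $\mathcal G$, we have $\sigma^{-2}\le1+C\sqrt{D/n}$. Combining these bounds and undoing the rounding,

$$\Lambda\le-cm\sum_{j\in J}t_j^2+CT_J\big(\sqrt{m\log p}+m\sqrt{D/n}\big)+CV/M+C.$$

The positive terms total at most $CV/\sqrt M$, because $L\ge M\log p$ and $Dm/L=o(n)$. For large $M$, every large class thus satisfies $\Lambda\le c_1|J|L/2$.

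Fix a class index and a nonempty set $J$. Compare the event that this class equals $J$ and is large with the event that $t_j\le t_0$ for all $j\in J$. By (5), the likelihood on the latter event is at least $e^{-1/2}$ times the likelihood at $t_J=0$. Prior independence and (P1) therefore bound the posterior mass of the former event, within $\mathcal G$, by

$$2\,(2p^{-1}e^{-c_1L/2})^{|J|}.$$

Summing over nonempty $J$ and the $i_*+1\lesssim L$ classes gives $O(Le^{-c_1L/2})=o(1)$.

When no class is large, (14) gives

$$\operatorname{tr}S\le m\,\#\{j:t_j>1\}+m\sum_{j:t_j\le1}t_j\lesssim D(i_*+1).$$

The conditional bound $\|\mu-f\|^2\lesssim D+\operatorname{tr}S$ from the proof of Theorem 4.1 completes the proof. ∎

## References

[1] Bai, R., Moran, G., Antonelli, J., Chen, Y. and Boland, M. (2022). Spike-and-slab group lassos for grouped regression and sparse generalized additive models. *Journal of the American Statistical Association* **117**, 184–197.

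[2] Barron, A., Schervish, M. and Wasserman, L. (1999). The consistency of posterior distributions in nonparametric problems. *The Annals of Statistics* **27**, 536–561.

[3] Bhattacharya, A., Pati, D., Pillai, N. and Dunson, D. (2015). Dirichlet–Laplace priors for optimal shrinkage. *Journal of the American Statistical Association* **110**, 1479–1490.

[4] Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities.* Oxford University Press.

[5] Brugiapaglia, S., Dirksen, S., Jung, H. C. and Rauhut, H. (2021). Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs. *Applied and Computational Harmonic Analysis* **53**, 231–269. arXiv:2005.06994.

[6] Castillo, I., Schmidt-Hieber, J. and van der Vaart, A. (2015). Bayesian linear regression with sparse priors. *The Annals of Statistics* **43**, 1986–2018.

[7] de Boor, C. (2001). *A Practical Guide to Splines*, revised edition. Springer.

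[8] Gao, C., van der Vaart, A. and Zhou, H. (2020). A general framework for Bayes structured linear models. *The Annals of Statistics* **48**, 2848–2878.

[9] Komodromos, M., Evangelou, M., Filippi, S. and Ray, K. (2023). Group spike and slab variational Bayes. arXiv:2309.10378.

[10] Lin, B., Ge, C. and Liu, J. S. (2023). A variational spike-and-slab approach for group variable selection. arXiv:2309.16855.

[11] Ning, B., Jeong, S. and Ghosal, S. (2020). Bayesian linear regression for multivariate responses under group sparsity. *Bernoulli* **26**, 2353–2382.

[12] Paul, S., Ghosh, P. and Chakrabarti, A. (2023). Consistent group selection using global-local prior in high dimensional setup. arXiv:2302.04715.

[13] Raskutti, G., Wainwright, M. and Yu, B. (2012). Minimax-optimal rates for sparse additive models over kernel classes via convex programming. *Journal of Machine Learning Research* **13**, 389–427.

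[14] Song, Q. and Liang, F. (2023). Nearly optimal Bayesian shrinkage for high-dimensional regression. *Science China Mathematics* **66**, 409–442.

[15] Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* **12**, 389–434.

[16] Walker, S. (2004). New approaches to Bayesian consistency. *The Annals of Statistics* **32**, 2028–2043.

[17] Wei, R., Reich, B. J., Hoppin, J. A. and Ghosal, S. (2020). Sparse Bayesian additive nonparametric regression with application to health effects of pesticides mixtures. *Statistica Sinica* **30**, 55–79. doi:10.5705/ss.202017.0315.

[18] Xu, Z., Schmidt, D., Makalic, E., Qian, G. and Hopper, J. (2016). Bayesian grouped horseshoe regression with application to additive models. In *AI 2016: Advances in Artificial Intelligence.* Springer.

[19] Yang, Y. and Tokdar, S. (2015). Minimax-optimal nonparametric regression in high dimensions. *The Annals of Statistics* **43**, 652–674.

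[20] Zhang, T. (2006). From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *The Annals of Statistics* **34**, 2180–2210.
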